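# Metric Entropy and the Memory Needed to Attain Minimax Rates of Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much of a sample must be remembered in order to estimate a density at the rate given by metric entropy. The observations are read once. Memory is the number of bits carried from one observation to the next, and computation is not counted. Consider a convex, uniformly bounded class of densities whose $L_2$ entropy is of order $\epsilon^{-p}$. Let $k_n=n^{p/(2+p)}$ be the order of its entropy at the critical radius $\epsilon_n=n^{-1/(2+p)}$.

For $p<1$, we show that $O(k_n)$ sample means, stored in $O(k_n\log n)$ bits, give accuracy $O(\epsilon_n)$ in $L_2$. For $1\le p<2$ and any $\eta>0$, a memory of $k_n^{p/(2-p)+\eta}$ bits gives this accuracy in $L_1$, and for some classes the exponent $p/(2-p)$ cannot be lowered. For $p\ge2$, and for every $p$ if convexity is dropped, some classes require memory exponential in $k_n$. For $p<2$ we also determine the worst-case trade-off among $L_1$ accuracy, sample size and memory, up to arbitrarily small powers.

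## 1 Introduction

Metric entropy measures two things about a class of densities. By definition, the entropy $M(\epsilon)$ is essentially the number of bits needed to describe a member of the class to accuracy $\epsilon$. It also governs the number of observations needed to find such a description. Following Le Cam and Birgé, Yang and Barron (1999) showed that for rich, bounded, convex classes containing a density bounded away from zero, the minimax $L_2$ rate solves $M(\epsilon_n)=n\epsilon_n^2$.

An optimal estimate therefore fits in about $M(\epsilon_n)$ bits. The general procedures that produce it keep much more: either the whole sample, or a likelihood for each of the $e^{M(\epsilon_n)}$ members of a net. For the full approximation sets of their Section 5, Yang and Barron observe that about $M(\epsilon_n)$ empirical coefficients are enough. They also note that linear estimators fail for other classes. We ask whether an entropy bound alone allows the *data*, as they arrive, to be compressed to the size of the answer.

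For bounded convex classes it does, up to small factors, exactly when the entropy exponent is at most one. The following proposition summarizes the results. We write $a_n\gtrsim b_n$ if $b_n=O(a_n)$, and $a_n\asymp b_n$ if this holds in both directions.

**Proposition 1:** Let $\mathcal F$ be a convex, uniformly bounded class of densities on a probability space, one of which is bounded away from zero. Suppose its $L_1$ and $L_2$ entropies are both of order $\epsilon^{-p}$, so that the minimax rate in either norm is $\epsilon_n=n^{-1/(2+p)}$. Put $k_n=\epsilon_n^{-p}$. Every one-pass estimator attaining this rate uses $\gtrsim k_n$ bits. Moreover:

1. If $p<1$, the rate is attained in $L_2$ and $L_1$ by a function of $O(k_n)$ sample means, and by a one-pass estimator with $O(k_n\log n)$ bits.
2. If $1\le p<2$, the rate is attained in $L_1$ with $O(k_n^{p/(2-p)+\eta})$ bits for each $\eta>0$. Some such classes require $\gtrsim k_n^{p/(2-p)}$ bits.
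3. If $p\ge2$, the rate is attained with $e^{O(k_n)}$ bits. Some such classes require $e^{ck_n}$ bits, with $c>0$. Without convexity, this exponential requirement occurs for every $p>0$.

A histogram attains the rate on a Hölder class with exponent $1/p\le1$ using $O(k_n\log n)$ bits. Thus for each $p>1$, classes with the same entropy and the same minimax rate can have very different memory requirements.

Here is the idea, with constants and small exponents suppressed. A theorem of Pisier lets us split any convex class with $p<2$ into orthogonal blocks of dimensions $D=k,2k,4k,\ldots$, where $k=M(\epsilon)$. At scale $\epsilon$, the block of dimension $D$ has entropy at most $m=k(D/k)^{1-2/p}$. We record $b$ random linear combinations of its empirical coefficients. This preserves the geometry of the block when $b\gtrsim m$, but it multiplies the noise variance by $D/b$. The block then contributes $mD/(bn)$ to the squared error.

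When $p<1$, the product $mD$ decreases geometrically from block to block, and the total cost is a constant factor. When $p>1$, it increases, and the last block that matters, with $m\approx1$, decides the memory. In the worst case that block poses the problem of finding one biased coin among many, and no procedure does appreciably better.

Inference with finite memory goes back at least to Hellman and Cover (1970). Trade-offs between memory and sample size are known for detecting a biased coordinate (Shamir (2014)), sparse regression (Steinhardt and Duchi (2015)), parities (Raz (2016)), finite hypothesis selection (Aliakbarpour, Bun and Smith (2023)) and mean estimation (Wu, Wang and Deng (2026)). Zhu and Lafferty (2018) treat Sobolev ellipsoids when only the final estimate is limited in size. Gribonval, Blanchard, Keriven and Traonmilin (2021) develop learning from random generalized moments, with applications to low-dimensional models.

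Without noise, recovery of a convex set from few random measurements is classical (Pajor and Tomczak-Jaegermann (1986), Donoho (2006)). The amplification of noise by such measurements is described by Arias-Castro and Eldar (2011). An elbow related to ours appears for Besov classes under local privacy in Butucea, Dubois, Kroll and Saumard (2020). We know of no earlier result that obtains nearly minimal memory at the minimax rate from convexity, boundedness and entropy alone. The upper bounds are our main contribution; the lower bounds adapt Shamir's argument.

Section 2 contains the theorems and their proofs. Section 3 gives examples. The geometric lemmas are proved in the appendix.

## 2 Main results

Let $\mathcal F$ be a class of densities with respect to a probability measure $\mu$ on $\mathcal X$, and let $X_1,\ldots,X_n$ be i.i.d. from $f\in\mathcal F$. An unmarked norm is the $L_2$, Euclidean or operator norm.

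**Definition 1:** $M(\delta)$ is the logarithm of the largest size of a subset of $\mathcal F$ whose pairwise $L_2$ distances exceed $\delta$. The same quantity for $L_1$ is $M_1(\delta)$. For a set $K$ in a Euclidean space, $V(\delta;K)$ is the logarithm of the smallest number of closed balls of radius $\delta$ that cover $K$.

**Definition 2:** A one-pass estimator with $B$ bits has a set of $2^B$ states and a fixed initial state $S_0$. At time $t$ it draws $S_t$ from a distribution depending only on $(t,S_{t-1},X_t)$. Its output $\hat f$ is a function of $S_n$. Let
$$R(n,B;\mathcal F)=\inf_{\hat f}\sup_{f\in\mathcal F}E_f\|f-\hat f\|_1,$$
where the infimum is over these estimators.

The transition and output rules may depend on $\mathcal F$, $n$ and $B$. We do not charge for storing or evaluating them. The estimators we construct are deterministic.

If the risk is at most $\epsilon$, every $f\in\mathcal F$ lies within $\epsilon$ of one of the $2^B$ outputs. Hence
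$$B\log2\ge M_1(2\epsilon).\tag{1}$$
The same holds for $L_2$ risk with $M$ in place of $M_1$.

Our upper bounds use the following condition, in which $0<p<2$, $0<\epsilon\le1$, and $k$ is a positive integer.

**Condition 1:** The class $\mathcal F$ is convex, $f\le L$ for all $f\in\mathcal F$, and $M(\delta)\le k(\epsilon/\delta)^p$ for $0<\delta\le\epsilon$.

Constants $C,C_0,C_1,\ldots$ may depend on $L$ and on the exponents in use. They do not depend on $n$, $k$, $\epsilon$ or the sample space.

### 2.1 Decomposition of a convex class

We may assume that $\mathcal X$ is finite. Indeed, $\mathcal F$ is totally bounded, so there is a finite partition for which conditional expectation moves each $f\in\mathcal F$ by at most $\epsilon$. Replace each observation by its cell, discard null cells, and replace $\mathcal F$ by the closure of its image. Conditional expectation is a linear contraction, so Condition 1 is preserved. The estimation error changes by at most $\epsilon$.

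Let $\varphi(x)=1_{\{x\}}/\mu\{x\}$, so that $\langle w,\varphi(x)\rangle=w(x)$. Put
$$f_n=\frac1n\sum_{i=1}^n\varphi(X_i),\qquad \xi=f_n-f,\qquad K=\mathcal F-\mathcal F.$$
Then $E_f\xi=0$. The set $K$ is symmetric, convex and compact, and
$$V(\delta;K)\le2M(\delta/2)\le8k(\epsilon/\delta)^p,\qquad 0<\delta\le\epsilon.\tag{2}$$

Fix $q\in(p,2)$ and let $D_j=2^jk$.

**Lemma 1:** There are subspaces $U_0\subset U_1\subset\cdots$, eventually equal to $L_2(\mu)$, with $\dim U_j\le D_j$ and the following property. If $Q_j$ is the orthogonal projection onto $U_j^\perp$, then for all $\delta>0$,
$$V(\delta;Q_jK)\le Ck\,2^{-j(q/p-1)}(\epsilon/\delta)^q.\tag{3}$$

**Definition 3:** A symmetric convex compact set $W$ is $(m,r)$-small if $V(\delta;W)\le m(r/\delta)^q$ for $0<\delta\le r$. Its associated seminorm is
$$\|z\|_*=r^{-1}\sup\{\langle u,z\rangle:u\in W,\ \|u\|\le r\}.$$

Shrinking $u$ toward zero shows that
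$$\langle u,z\rangle\le(r\vee\|u\|)\,\|z\|_*\qquad\text{for all }u\in W.\tag{4}$$

Let $P_0=I-Q_0$, let $P_j=Q_{j-1}-Q_j$ for $j\ge1$, and let $K_j=P_jK$. For $\gamma>0$ define
$$\lambda=q/p-1-2\gamma,\qquad r_j=\epsilon2^{-\gamma j},\qquad m_j=C_1k\,2^{-\lambda j}.\tag{5}$$
Take $C_1$ large enough. Then $K_j$ is $(m_j,r_j)$-small, by (2) for $j=0$ and by (3) for $j\ge1$. We write $\|\cdot\|_{*,j}$ for its seminorm.

**Lemma 2:** Let $W$ be $(m,r)$-small. If a random vector $Z$ satisfies $Ee^{\langle u,Z\rangle}\le e^{s^2\|u\|^2/2}$ for all $u$, then $E\|Z\|_*^2\le Cms^2$.

**Lemma 3:** Let $P$ be an orthogonal projection of rank at most $D$, and let $W$ be an $(m,r)$-small subset of its range, with $m>0$. For each real $b\ge C_0m$, there is a linear map $A$ from that range to $\mathbb R^{\lfloor b\rfloor}$ such that:

(a) $\big|\|Au\|-\|u\|\big|\le(r\vee\|u\|)/4$ for all $u\in W$;

(b) $E_f\|(A^TA-I)P\xi\|_*^2\le CmD/(bn)$ for every density $f\le L$;

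(c) $\|A\|^2\le C(1+D/b)$.

Note that a single map $A$ serves for all $f$.

### 2.2 Classes with entropy exponent below one

**Theorem 1:** Suppose Condition 1 holds with $p<1$. There is a function $\psi:\mathcal X\to\mathbb R^d$, with $d\le Ck$, and an estimator depending only on $\bar\psi=n^{-1}\sum_i\psi(X_i)$, such that
$$\sup_{f\in\mathcal F}E_f\|f-\hat f\|^2\le C(\epsilon^2+k/n).$$
The same bound is attained by a one-pass estimator with at most $Ck\log(2nk/\epsilon)$ bits. The constant depends only on $p$ and $L$.

**Proof:** Take $q=1+p$ and $\gamma=(1/p-1)/4$, so that $\lambda=1+2\gamma$. Apply Lemma 3 to each $K_j$ with
$$b_j=C_0C_1k\,2^{-\gamma j}\ge C_0m_j,$$
and call the resulting map $A_j$. Define $Aw=(A_jP_jw)_{j\ge0}$ and $\psi=A\varphi$. The dimension of $\psi$ is at most $\sum_jb_j\le Ck$, and $\bar\psi=Af_n$.

Put $\bar r^2=\sum_jr_j^2\le C\epsilon^2$. By (a) and the triangle inequality in $\ell_2$,
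$$\big|\|Aw\|-\|w\|\big|\le(\bar r+\|w\|)/4,\qquad w\in K.\tag{6}$$

Let $\mathcal N$ be a largest $\epsilon$-packing set in $\mathcal F$. It is an $\epsilon$-net with at most $e^k$ members. Let $y$ be any vector within $\epsilon$ of $\bar\psi$, and let $\hat f$ minimize $\|y-Ag\|$ over $g\in\mathcal N$. Fix $g_0\in\mathcal N$ within $\epsilon$ of $f$, and put $w=\hat f-g_0$. By (6), we have $y-Ag_0=A\xi+e$ with $\|e\|\le C\epsilon$. Minimality gives $\|Aw\|^2\le2\langle Aw,A\xi+e\rangle$, and so
$$\|Aw\|^2\le4\langle Aw,A\xi\rangle+C\epsilon^2.$$
Also by (6), $\|w\|^2\le4\|Aw\|^2+C\epsilon^2$.

We now compare $\langle Aw,A\xi\rangle$ with its uncompressed value. By (4) and the Cauchy–Schwarz inequality,
$$\langle Aw,A\xi\rangle\le\langle w,\xi\rangle+(\bar r+\|w\|)\Delta,\qquad 
\Delta^2=\sum_j\|(A_j^TA_j-I)P_j\xi\|_{*,j}^2.$$
Together, these inequalities give
$$\|w\|^2\le\big(64\langle w,\xi\rangle-\|w\|^2\big)+C(\epsilon^2+\Delta^2).\tag{7}$$
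By (b),
$$E_f\Delta^2\le\frac Cn\sum_j\frac{m_jD_j}{b_j}\le\frac{Ck}n\sum_j2^{-\gamma j}\le\frac{Ck}n.$$

For a fixed $v=g-g_0$ with $g\in\mathcal N$, we have $|v|\le L$ and $E_fv^2(X_1)\le L\|v\|^2$. Take $t=1/(4096L)$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ yields
$$E_f\exp\{tn(64\langle v,\xi\rangle-\|v\|^2)\}\le1.$$
Summing over $\mathcal N$ and applying Jensen's inequality,
$$E_f\max_{g\in\mathcal N}\big(64\langle g-g_0,\xi\rangle-\|g-g_0\|^2\big)\le4096Lk/n.\tag{8}$$
This and (7) prove the risk bound.

It remains to count bits. Only blocks with $b_j\ge1$ contribute to $\psi$, so by (c),
$$\int\|\psi\|^2d\mu\le\sum_{j:\,b_j\ge1}b_j\|A_j\|^2\le Ck^{1+1/\gamma}.$$
Let $T^2=nL\epsilon^{-2}\int\|\psi\|^2d\mu$. Replace $\psi(X_i)$ by zero if its norm exceeds $T$. Round each coordinate to a multiple of $\epsilon/\sqrt d$, and keep the $d$ running sums. Each sum needs at most $C\log(2nk/\epsilon)$ bits.

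With probability at least $1-\epsilon^2$ no replacement occurs, and the recorded mean $y$ is then within $\epsilon$ of $\bar\psi$. On the remaining event the squared error is at most $2L$. This proves Theorem 1.

**Corollary 1:** Let $\mathcal F$ be convex and uniformly bounded, with a member bounded away from zero. Suppose $M(\delta)\asymp\delta^{-s}\log^t(1/\delta)$, where $0<s<1$ and $t$ is real. Let $M(\epsilon_n)\asymp n\epsilon_n^2$. Then the minimax squared $L_2$ rate $\epsilon_n^2$ is attained in one pass with $O(M(\epsilon_n)\log n)$ bits. It cannot be attained with $o(M(\epsilon_n))$ bits.

**Proof:** The minimax rate is given by Theorem 4 of Yang and Barron. Condition 1 holds with any $p\in(s,1)$, with $\epsilon=\epsilon_n$ and $k\asymp M(\epsilon_n)$. Apply Theorem 1 and the $L_2$ form of (1).

**Remarks:**

1. The summary is additive, so it can be computed on separate parts of the sample and then merged.
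2. The individual components $P_jw$ may take very large values. The proof uses only their second moments, and applies an exponential inequality only to the bounded function $w$.

### 2.3 The trade-off between memory and sample size

**Theorem 2:** Let $0<p<2$ and $\eta>0$. Let $\mathcal F$ be a convex class of densities bounded by $L$, with $M(\delta)\le a\delta^{-p}$ for $0<\delta\le1$. If $0<\epsilon\le1$ and
$$n\ge\epsilon^{-2-p},\qquad B\ge\epsilon^{-p-\eta},\qquad nB\ge\epsilon^{-4/(2-p)-\eta},\tag{9}$$
then $R(n,B;\mathcal F)\le C\epsilon$, where $C$ depends only on $p,\eta,a,L$.

The third inequality in (9) follows from the first two exactly when $p\le1$.

For $p\ge1$ we estimate the blocks separately, so we must control large values of the functions in them. We use a version, for several subspaces at once, of the change of density of Lewis (1978).

**Lemma 4:** Let $\mathcal X$ be finite, and let $U_0,\ldots,U_J$ be subspaces of $L_2(\mu)$ with $\dim U_j\le D_j$. There is a probability measure $\nu\ge\mu/2$ with the following property. Put $\mathcal Tu=u\,d\mu/d\nu$. For each $j$, every $L_2(\nu)$-orthonormal basis $(e_i)$ of $\mathcal TU_j$ satisfies
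$$\sum_ie_i(x)^2\le2(J+1)D_j\qquad\text{for all }x.$$

**Proof of Theorem 2:** The risk never exceeds 2, so we may assume that $\epsilon$ is smaller than a constant of our choice. By ignoring observations, we may assume $n\le\lceil\epsilon^{-4/(2-p)-\eta}\rceil$; this preserves (9). Put $k=\lceil a\epsilon^{-p}\rceil$ and $\ell=\log(1/\epsilon)$. Then Condition 1 holds, $k/n\le C\epsilon^2$, and $\log n\le C\ell$. Theorem 1 settles the case $p<1$, so assume $p\ge1$.

*Choice of blocks.* Take $q$ close to 2 and $\gamma$ close to 0, so that $0<\lambda<1$ in (5). Let $J$ be the first index with $m_J<\log2$, and put $N=D_J$. By (3), one ball of radius $\epsilon$ covers $Q_JK$. By symmetry, $\|Q_Jw\|\le\epsilon$ for all $w\in K$.

We have $J\le C\ell$, $m_J\asymp1$ and $N\le Ck^{1+1/\lambda}$. As $q\to2$ and $\gamma\to0$, the exponent $p(1+1/\lambda)$ tends to $2p/(2-p)$. Thus, by (9), we can fix $q$ and $\gamma$ so that
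$$N\le C\epsilon^{\eta/2}\,nB\epsilon^2.\tag{10}$$
The sequences $m_jD_j$ and $m_j^2D_j$ are geometric, and the first is increasing. Therefore, for $j\le J$,
$$m_jD_j\le CN,\qquad m_j^2D_j\le C(k^3+N).\tag{11}$$

*Change of density.* Apply Lemma 4. The map $\mathcal T$ rewrites densities with respect to $\nu$. It preserves $L_1$ distances, increases $L_2$ distances by a factor of at most $\sqrt2$, and at most doubles the bound $L$. If $Q_j'$ projects onto $(\mathcal TU_j)^\perp$, then $Q_j'\mathcal T=Q_j'\mathcal TQ_j$. So (2) and (3) persist up to a factor of 2, which we allow for in $C_1$.

From now on we work in $L_2(\nu)$ and keep the old notation. In particular, $\|Q_Jw\|\le2\epsilon$ on $K$, and
$$\|P_j\varphi(x)\|^2\le C\ell D_j,\qquad j\le J.\tag{12}$$

We will construct estimates $\hat\theta_j$ of $\theta_j=P_jf$. Fix $f_0\in\mathcal F$ and output $\hat f=\sum_{j\le J}\hat\theta_j+Q_Jf_0$. Since $\nu$ is a probability measure, it suffices to prove
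$$\sum_{j\le J}E_f\|\hat\theta_j-\theta_j\|^2\le C\epsilon^2.\tag{13}$$

In both cases below, $A_j$ is given by Lemma 3 with some $b_j$ bounded by a power of $1/\epsilon$. We keep sums of the vectors $A_jP_j\varphi(X_i)$, with coordinates rounded to multiples of $r_j/\sqrt{b_j}$. Every recorded mean vector then has rounding error at most $r_j$. By (12) and (c), each counter needs at most $C\ell$ bits.

*Case 1: $B\le n$.* Take every $b_j$ equal to $B/(C_2\ell^2)$, with $C_2$ large enough that the counters fit in $B$ bits. Since $B\ge\epsilon^{-p-\eta}$, we have $b_j\ge C_0m_j$ for small $\epsilon$.

Let $y_j$ be the recorded value of $A_jP_jf_n$, and let $\hat\theta_j$ minimize $\|y_j-A_j\theta\|$ over $\theta\in P_j\mathcal F$. For $w=\hat\theta_j-\theta_j\in K_j$, minimality and (4) give
$$\|A_jw\|^2\le2(r_j\vee\|w\|)\,\|A_j^TA_jP_j\xi\|_{*,j}+2r_j\|A_jw\|.$$
If $\|w\|>r_j$, then $\|A_jw\|\ge3\|w\|/4$ by (a). In all cases it follows that
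$$\|w\|^2\le C\big(r_j^2+\|P_j\xi\|_{*,j}^2+\|(A_j^TA_j-I)P_j\xi\|_{*,j}^2\big).\tag{14}$$

To bound the middle term, symmetrize with independent signs $\sigma_i$. Given the sample, Lemma 2 applies to $n^{-1}\sum_i\sigma_iP_j\varphi(X_i)$ with
$$s^2=n^{-2}\Big\|\sum_iP_j\varphi(X_i)\otimes P_j\varphi(X_i)\Big\|.$$
We use the matrix Chernoff inequality (Tropp (2015, Theorem 5.1.1)): for independent positive semidefinite $D\times D$ matrices $Y_i$ of norm at most $\kappa$,
$$E\Big\|\sum_iY_i\Big\|\le2\Big\|\sum_iEY_i\Big\|+\kappa\log D.$$
Here $\|EY_i\|\le2L$, and $\kappa\le C\ell D_j$ by (12). Hence
$$E_f\|P_j\xi\|_{*,j}^2\le Cm_j\Big(\frac1n+\frac{\ell^2D_j}{n^2}\Big).$$

Apply (b) to the last term of (14) and sum over $j$. By (11) and $B\le n$, the left side of (13) is at most
$$C\Big(\epsilon^2+\frac kn+\frac{\ell^3N}{nB}\Big).$$
By (10), this is at most $C\epsilon^2$.

*Case 2: $B>n$.* The term $\ell^2D_j/n^2$ may now be too large. We use the extra memory for a median-of-means tournament, in the manner of Lugosi and Mendelson (2019). Put
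$$G_j=\lceil8m_j+16\log(1/r_j)\rceil,\qquad b_j=C_0m_j+1+\frac{\ell G_jD_j}{n\epsilon^2}.$$
For small $\epsilon$ we have $G_j\le n$. For block $j$, form $G_j$ disjoint groups of $\lfloor n/G_j\rfloor$ observations. Record the mean $y_g$ of $A_jP_j\varphi(X_i)$ over each group $g$.

Since $G_j\le C\ell m_j$ and $k\le Cn\epsilon^2$, it follows from (11) that the memory used is at most
$$C\ell\sum_{j\le J}G_jb_j\le C\ell^5\Big(k^2+\frac N{n\epsilon^2}\Big).$$
This is at most $B$ for small $\epsilon$. For the second term, use (10). For the first, use $B>n\ge\epsilon^{-2-p}$ and $2p<2+p$.

The set $P_j\mathcal F$ lies in a translate of $K_j$. It therefore contains a $2r_j$-net $\mathcal N_j$ with at most $e^{m_j}$ members. Say that $u$ beats $u'$ if $\|y_g-A_ju\|<\|y_g-A_ju'\|$ for more than half of the groups. Let
$$\tau_j^2=C_3\big(r_j^2+G_j\|A_j\|^2/n\big).$$
Let $\hat\theta_j$ be a point of $\mathcal N_j$ that beats every net point farther than $\tau_j$ from it. If there is none, choose any net point.

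Fix $u_0\in\mathcal N_j$ within $2r_j$ of $\theta_j$. Let $u\in\mathcal N_j$ satisfy $\|u-u_0\|>\tau_j$, and put $v=A_j(u-u_0)$. By (a), $\|v\|\ge3\tau_j/4$. Group $g$ fails to favor $u_0$ only if
$$\langle y_g-A_ju_0,\ v/\|v\|\rangle\ge3\tau_j/8.$$
The left side is within $4r_j$ of a centered group average with variance at most $CG_j\|A_j\|^2/n$. For large $C_3$, Chebyshev's inequality bounds the probability of this event by $1/4$.

By Hoeffding's inequality and a union bound, $u_0$ beats all such $u$ except with probability at most $e^{m_j-G_j/8}\le r_j^2$. Outside that event $\|\hat\theta_j-u_0\|\le\tau_j$, because two points cannot beat each other. The loss is bounded, so (c) gives
$$E_f\|\hat\theta_j-\theta_j\|^2\le C\tau_j^2\le C\big(r_j^2+G_j/n+\epsilon^2/\ell\big).$$
Finally, $\sum_{j\le J}G_j\le C(k+\ell^2)\le Ck$. This gives (13) and proves Theorem 2.

### 2.4 Lower bounds

Let $\mu$ be Lebesgue measure on $[0,1]$, and let $h_1,h_2,\ldots$ be the Rademacher functions. Under $\mu$ they are independent symmetric signs. The next lemma is a form of the hide-and-seek bound of Shamir (2014). We include a short proof.

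**Lemma 5:** Suppose $\mathcal F$ contains $f_0=1$ and $f_i=1+\alpha h_i$ for $1\le i\le N$, where $0<\alpha\le1/2$. If $N\ge3\alpha^2nB$, then $R(n,B;\mathcal F)\ge\alpha/4$.

**Proof:** Let $Z=(S_1,\ldots,S_n)$ have law $\Pi_i$ under $f_i$. Given the sample, the probability that $Z=z$ is a product of factors, each involving one observation. Hence
$$\frac{\Pi_i(z)}{\Pi_0(z)}=\prod_{t=1}^n\big(1+\alpha\beta_{ti}(z)\big),\qquad \beta_{ti}(z)=E_0[h_i(X_t)\mid Z=z].$$
We have $E_0\beta_{ti}=0$, and $-\log(1+x)\le-x+x^2$ for $|x|\le1/2$. So the Kullback–Leibler divergence satisfies
$$D(\Pi_0\|\Pi_i)\le\alpha^2\sum_tE_0\beta_{ti}^2.$$

By Pinsker's inequality, $E_0\beta_{ti}^2\le2I(h_i(X_t);Z)$, where mutual information is computed under $f_0$. The signs $h_i(X_t)$ are independent, so the sum of these informations over $t$ and $i$ is at most the entropy of $Z$, which is at most $nB\log2$. Thus for some $i$,
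$$D(\Pi_0\|\Pi_i)\le2\alpha^2nB(\log2)/N\le1/2.$$
For this $i$, the total variation distance between $\Pi_0$ and $\Pi_i$ is at most $1/2$. Since $\|f_0-f_i\|_1=\alpha$, the two risks sum to at least $\alpha/2$. This proves the lemma.

**Theorem 3:** For each $p>0$ there is a convex class $\mathcal F_p$ of densities with values in $[1/2,3/2]$, satisfying $M(\delta)\asymp M_1(\delta)\asymp\delta^{-p}$, such that for all $n,B\ge1$:

1. if $p<2$,
$$R(n,B;\mathcal F_p)\ge c\big(n^{-1/(2+p)}+B^{-1/p}+(nB)^{-(2-p)/4}\big);$$
2. if $p\ge2$,
$$R(n,B;\mathcal F_p)\ge c\,(1+\log nB)^{-1/p}.$$

Here $c>0$ depends only on $p$. For every $p>0$, the second bound also holds for a star-shaped class with the same density bounds and entropy orders.

**Proof:** Let $s_i=i^{-(1/p-1/2)}$ if $p<2$, and $s_i=(1+\log i)^{-1/p}$ if $p\ge2$. Define
$$\mathcal F_p=\Big\{1+\tfrac12\sum_is_it_ih_i:\ \sum_i|t_i|\le1\Big\}.$$
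Up to a factor of 2, this class is isometric in $L_2$ to the image of the unit ball of $\ell_1$ under the diagonal map $(s_i)$ into $\ell_2$. That image has entropy $O(\delta^{-p})$, by Carl (1981) for the power weights and Kühn (2001) for the logarithmic weights.

The matching lower bounds on entropy are elementary. For $p<2$, take $t_i=\pm1/N$ for $i\le N$. The Gilbert–Varshamov bound gives $e^{cN}$ densities separated by $cs_N/\sqrt N=cN^{-1/p}$. For $p\ge2$, take the densities $1+s_Nh_i/2$ with $i\le N$. By Khintchine's inequality, $L_1$ and $L_2$ distances are equivalent on $\mathcal F_p$.

The term $n^{-1/(2+p)}$ is the unconstrained minimax $L_1$ rate, by Theorem 4 of Yang and Barron. The term $B^{-1/p}$ follows from (1). For the remaining bounds, apply Lemma 5 with $\alpha=s_N/2$. Take $N=\lceil(nB)^{p/2}\rceil$ when $p<2$, and $N=nB$ when $p\ge2$.

For the last assertion, use the logarithmic weights and the class
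$$\{1+ts_ih_i/2:\ 0\le t\le1,\ i\ge1\}.$$
The logarithm of the number of segments longer than $\delta$ is of order $\delta^{-p}$. Each segment is covered by $O(1/\delta)$ balls of radius $\delta$. So both entropies are of order $\delta^{-p}$, and Lemma 5 applies with $N=nB$. This proves Theorem 3.

Thus for $p<2$, each of the three requirements in (9) is necessary for $\mathcal F_p$, apart from constants and the exponent $\eta$.

**Proof of Proposition 1:** The general lower bound is (1), and part 1 follows from Theorem 1. For part 2, put $\epsilon=\epsilon_n$ in Theorems 2 and 3, and note that
$$n^{-1}\epsilon_n^{-4/(2-p)}=k_n^{p/(2-p)}.$$

The lower bounds in part 3 follow from Theorem 3. For the upper bound, let $\mathcal N$ be a largest $\epsilon_n$-packing set. For every $g\in\mathcal N$, record the sample mean $\bar g$ of $g$ to accuracy $\epsilon_n^2$. This takes $O(e^{M(\epsilon_n)}\log n)$ bits. Let $\hat f$ minimize $\|g\|^2-2\bar g$ over $\mathcal N$. With $g_0$ as in Theorem 1 and $w=\hat f-g_0$, minimality gives $\|w\|^2\le4\langle w,\xi\rangle+C\epsilon_n^2$. Inequality (8), which did not use convexity, now bounds the squared risk by $O(\epsilon_n^2)$.

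**Remarks:**

1. We have not shown that the factor $\log n$ in Corollary 1 is needed, or that Theorem 2 holds with $L_2$ loss when $1\le p<2$.
2. In the examples of Theorem 3, a single observation has many informative binary digits. The memory required can therefore exceed $n$ bits.

## 3 Examples

To apply the upper bounds, one needs only to check convexity and boundedness and to look up the entropy.

1. *Besov classes.* Consider the densities in a Besov ball on $[0,1]^d$ with smoothness $s>d$ and both other indices at least one. They are uniformly bounded, and $M(\delta)=O(\delta^{-d/s})$; see Section 7 of Yang and Barron. By Theorem 1, $O(n^{d/(2s+d)})$ sample means give squared $L_2$ risk $O(n^{-2s/(2s+d)})$. This includes classes on which no linear estimator attains the rate (Donoho, Johnstone, Kerkyacharian and Picard (1996)). The nonlinear step can be postponed until all the data have been read.

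2. *Convex densities.* The convex densities on $[0,1]$ bounded by $L$ have $M(\delta)=O(\delta^{-1/2})$ (Guntuboyina and Sen (2013)). Hence $O(n^{1/5})$ fixed sample means give squared $L_2$ risk $O(n^{-4/5})$.

3. *Bounded variation.* Densities on $[0,1]$ with variation at most $L$ have $M(\delta)=O(1/\delta)$. This is the boundary case. By Theorem 2, $O(n^{1/3+\eta})$ bits give $L_1$ risk $O(n^{-1/3})$ for every $\eta>0$.

## 4 Appendix: Proofs of the lemmas

**Proof of Lemma 1:** We use Pisier's theorem on regular ellipsoids (Pisier (1989, Corollary 7.16)):

> For $0<q<2$ there is a constant $c_q$ with the following property. Every symmetric convex body $W\subset\mathbb R^d$ has a centered ellipsoid $\mathcal E$ such that, for all $t\ge1$, at most $\exp(c_qdt^{-q})$ translates of $t\mathcal E$ cover $W$, and at most that many translates of $tW$ cover $\mathcal E$.

We combine it with repeated halving of the dimension, a standard device in the local theory of Banach spaces.

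Put $\delta_j=\epsilon2^{-j/p}$, so that $V(\delta_j;K)\le8D_j$. Set $U_j=L_2(\mu)$ whenever $D_j\ge\dim L_2(\mu)$, and proceed downward. Given $U_{j+1}$, let $W$ be the projection of $K$ onto it. We will choose $U_j\subset U_{j+1}$ so that $K_{j+1}=Q_jW$ satisfies
$$V(\delta;K_{j+1})\le CD_j(\delta_j/\delta)^q\qquad\text{for all }\delta>0.\tag{15}$$

If the span of $W$ has dimension at most $D_j$, take it as $U_j$. Then $K_{j+1}=\{0\}$.

Otherwise, apply Pisier's theorem in that span, whose dimension is at most $2D_j$. Let $U_j$ be spanned by the $D_j$ longest axes of $\mathcal E$, and let $\rho$ be the smallest of the corresponding semiaxis lengths. The ellipsoid is covered by $\exp\{(2c_q+8)D_j\}$ balls of radius $\delta_j$. Its projection onto $U_j$ contains a ball of radius $\rho$. Comparing volumes in $U_j$ gives $\rho\le\Lambda\delta_j$, where $\Lambda=e^{2c_q+8}$.

Hence $Q_j\mathcal E$ lies in a ball of radius $\Lambda\delta_j$, and
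$$V(t\Lambda\delta_j;K_{j+1})\le2c_qD_jt^{-q},\qquad t\ge1.$$
For $t<1$, refine the cover at $t=1$ within $U_{j+1}$. This gives the bound $2c_qD_j+2D_j\log(3/t)\le CD_jt^{-q}$, and (15) follows.

Let $\chi=q/p-1>0$. The right side of (15) equals $Ck2^{-j\chi}(\epsilon/\delta)^q$. We have $Q_jK\subset\sum_{i\ge j}K_{i+1}$. Cover the $i$th summand at radius $(1-\vartheta)\vartheta^{i-j}\delta$, where $\vartheta^q=2^{-\chi/2}$. These radii sum to at most $\delta$, and the entropies sum to at most
$$Ck2^{-j\chi}(\epsilon/\delta)^q\sum_{i\ge j}2^{-(i-j)\chi/2}.$$
This proves (3).

**Proof of Lemma 2:** Apply Dudley's inequality to the process $\langle u,Z\rangle$ on $\{u\in W:\|u\|\le r\}$, which contains zero. Integrating its tail form (Vershynin (2018, Theorem 8.1.6)) gives
$$r\,\big(E\|Z\|_*^2\big)^{1/2}\le Cs\int_0^r\sqrt{V(\delta;W)}\,d\delta\le Csr\sqrt m.$$
The diameter term in the tail bound is dominated by the integral. The integral converges because $q<2$.

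**Proof of Lemma 3:** We first remove the dependence on $f$. Let $n'=\lceil2Ln\rceil$. Draw $X_1',\ldots,X_{n'}'$ independently from $\mu$, take independent signs $\sigma_i$, and put
$$\zeta=\frac1n\sum_{i\le n'}\sigma_iP\varphi(X_i').$$
Since $\int\|P\varphi\|^2d\mu$ is the rank of $P$, we have $E\|\zeta\|^2\le3LD/n$. We claim that for every seminorm $|\cdot|$ and every density $f\le L$,
$$E_f|P\xi|^2\le8E|\zeta|^2.\tag{16}$$

By symmetrization, the left side is at most $4E|n^{-1}\sum_{i\le n}\sigma_iP\varphi(X_i)|^2$. Now accept each $X_i'$ independently with probability $f(X_i')/L$. The number accepted is binomial with mean at least $2n$, so it is at least $n$ with probability at least $1/2$. On that event, the first $n$ accepted points form an i.i.d. sample from $f$. By Jensen's inequality in the remaining signs, deleting the other terms of $\zeta$ does not increase the conditional expectation of $|\zeta|^2$. This proves (16).

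Applying Lemma 2 to a fixed vector multiplied by a random sign gives
$$\|z\|_*^2\le Cm\|z\|^2.\tag{17}$$

Suppose $b<1$, so that $A=0$. If $C_0\ge24$, then $V(r/4;W)\le16m<\log2$. By symmetry, $\|u\|\le r/4$ on $W$, which gives (a). Part (b) follows from (16) and (17), and (c) is immediate.

Suppose now that $d=\lfloor b\rfloor\ge1$, so that $d\ge b/2$. In an orthonormal basis of the range of $P$, let $A=\Gamma/\sqrt d$, where $\Gamma$ has $d$ rows and independent standard normal entries.

The matrix deviation inequality (Liaw, Mehrabian, Plan and Vershynin (2017)) states that for any bounded set $S$ and a standard normal vector $g$,
$$E\sup_{u\in S}\big|\|Au\|-\|u\|\big|\le Cd^{-1/2}E\sup_{u\in S}|\langle u,g\rangle|.$$
For $S=\{u\in W:\|u\|\le r\}$, Lemma 2 bounds the right side by $Cr\sqrt{m/b}$. This is at most $r/16$ when $C_0$ is large. By Markov's inequality and scaling, (a) holds with probability at least $3/4$.

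For a fixed unit vector $z$, rotational invariance shows that $(A^TA-I)z$ has the law of
$$(Y/d-1)z+(\sqrt Y/d)\,g_\perp.$$
Here $Y$ is chi-square with $d$ degrees of freedom, and $g_\perp$ is an independent standard normal vector in $z^\perp$. By (17) and Lemma 2, $E\|(A^TA-I)z\|_*^2\le Cm/b$. Taking $\zeta$ independent of $A$, we obtain
$$E_AE_\zeta\|(A^TA-I)\zeta\|_*^2\le CmD/(bn).$$
The standard bound on the norm of a Gaussian matrix gives $E\|A\|^2\le C(1+D/b)$.

By Markov's inequality, each of these two bounds holds for the realized $A$, with a further factor of 4, with probability at least $3/4$. So some $A$ satisfies both of them and (a). Applying (16) to the seminorm $z\mapsto\|(A^TA-I)z\|_*$ gives (b).

**Proof of Lemma 4:** We may omit any subspace equal to $\{0\}$. Let $v_j(x)$ be $\mu\{x\}$ times the vector of values at $x$ of a basis of $U_j$. Put $c_j=1/((J+1)D_j)$. For weights $\omega(x)\ge\mu\{x\}$, write $|\omega|=\sum_x\omega(x)$ and define
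$$\Sigma_j(\omega)=\sum_x\frac{v_j(x)v_j(x)^T}{\omega(x)},\qquad 
\Psi(\omega)=|\omega|+\sum_jc_j\log\det\Sigma_j(\omega).$$
Since $\Sigma_j(\omega)\ge|\omega|^{-1}\sum_xv_j(x)v_j(x)^T$, the function $\Psi$ tends to infinity with $|\omega|$. It therefore has a minimizer $\omega$.

At this minimizer, put
$$\kappa_j(x)=v_j(x)^T\Sigma_j(\omega)^{-1}v_j(x)/\omega(x)^2.$$
The derivative of $\Psi$ in $\omega(x)$ is $1-\sum_jc_j\kappa_j(x)$. It is nonnegative for every $x$, so $\kappa_j\le1/c_j$. It vanishes wherever $\omega(x)>\mu\{x\}$. Since $\sum_x\omega(x)\kappa_j(x)=\dim U_j$, the total weight of such points is at most $\sum_jc_j\dim U_j\le1$. Hence $|\omega|\le2$.

Let $\nu=\omega/|\omega|$. Then $\nu\ge\mu/2$. The sum of squares of an orthonormal basis of $\mathcal TU_j$ equals $|\omega|\kappa_j$, which is at most $2/c_j$. This proves the lemma.
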